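\documentclass[a4paper]{scrartcl}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\odd}{odd}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}

\begin{document}
\title{Exact Hard-Clustering with Gaussian Mixtures on the Line Takes Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian mixture models improve on $K$-means clustering by giving every cluster its own weight and variance. Fitting such a model together with a partition of the data is the complete-data maximum likelihood estimation (CMLE) problem.

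The usual heuristic, the CEM algorithm \cite{CG92}, need not find an optimal solution. Bl\"omer, Brauer, and Bujna \cite{BBB16} approximate balanced solutions in time exponential in the number $K$ of clusters. To our knowledge, the complexity of finding an optimal solution was unknown even for data on the real line, where $K$-means is solved by a simple dynamic program.

In this paper, we determine this complexity. For $n$ points on the line and arbitrary $K$, we compute an optimal CMLE solution in time $n^{O(\log n)}$, up to a polynomial in the bit length. We also prove that the order of the exponent is optimal under the Exponential Time Hypothesis. Under this hypothesis, the problem is therefore neither polynomial-time solvable nor NP-hard. In contrast, the likelihood itself has a fully polynomial approximation scheme. Our lower bound also shows that the known quasi-polynomial algorithm for shortest paths with Gaussian edge lengths is essentially optimal.
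\end{abstract}

\section{Preliminaries}

We first write the objective as a sum of cluster costs. Then we derive two conditions that all optimal solutions satisfy. Finally, we state the complexity assumptions behind our lower bound. We write $[k]=\{1,\dots,k\}$.

\subsection{Complete-Data Log-Likelihood}

Let $X\subset\IR$ be a set of $n$ points. The complete-data negative log-likelihood of a partition $\cC=\{C_1,\dots,C_K\}$ and a Gaussian mixture $\theta=\{(w_k,\mu_k,\sigma_k^2)\}_{k=1}^K$ is
\[
\cL_X(\theta,\cC)=\sum_{k=1}^K\sum_{x\in C_k}\left(\frac12\ln(2\pi\sigma_k^2)+\frac{(x-\mu_k)^2}{2\sigma_k^2}-\ln w_k\right).
\]
A cluster with a single point makes this function unbounded from below. As in \cite{BBB16}, we therefore consider only \emph{well-defined} partitions, in which every cluster has at least two points.

\begin{definition}
For a set $C$ of at least two points, let $\mu(C)$ be its mean, let $\sigma^2(C)=\frac1{\abs C}\sum_{x\in C}(x-\mu(C))^2$, and let
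\[
\cost(C)=\abs C\,\ln\frac{12\,\sigma^2(C)}{\abs C^2}\ .
\]
The cost of a partition is the sum of the costs of its clusters.
\end{definition}

For fixed $\cC$, the best parameters are $w_k=\abs{C_k}/n$, $\mu_k=\mu(C_k)$, and $\sigma_k^2=\sigma^2(C_k)$. Hence,
\[
\min_\theta\cL_X(\theta,\cC)=\frac12\cost(\cC)+n\ln n+\frac n2\ln\frac{\pi e}{6}\ .
\]

\begin{problem}[Univariate CMLE]\label{prob:cmle}
Given a set $X$ of $n$ integers with at most $b$ bits each, and $K\le n/2$, find a well-defined partition of $X$ into $K$ clusters of minimum cost. We denote this cost by $OPT(X,K)$. The decision version asks whether $\exp(OPT(X,K))\le\vartheta$ for a given rational number $\vartheta$.
\end{problem}

Scaling $X$ adds the same constant to the cost of every partition, so rational inputs are covered as well. For the same reason, the requirement of \cite{BBB16} that squared distances be at least $4/\pi$ is no restriction here.

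\begin{lemma}\label{lem:gap}
The costs of two well-defined partitions of a subset of $X$ can be compared in polynomial time. If they differ, then they differ by at least $\delta_0=2^{-O(n(b+\log n))}$.
\end{lemma}
\begin{proof}
We have
\[
\exp(\cost(\cC))=\prod_{C\in\cC}\left(\frac{12\left(\abs C\sum_{x\in C}x^2-(\sum_{x\in C}x)^2\right)}{\abs C^4}\right)^{\abs C}.
\]
This is a quotient of positive integers with $O(n(b+\log n))$ bits. So is the ratio of two such numbers.
\end{proof}

\subsection{Optimality Conditions}

Let
\[
q(x\mid\ell,\mu,\sigma^2)=\ln\frac{12\sigma^2}{\ell^2}-1+\frac{(x-\mu)^2}{\sigma^2}
\qquad\text{and}\qquad q_C(x)=q\bigl(x\mid\abs C,\mu(C),\sigma^2(C)\bigr).
\]
With $\rho=\sigma^2(C)/\sigma^2$, a direct computation gives
\begin{equation}\label{eq:identity}
\sum_{x\in C}q(x\mid\ell,\mu,\sigma^2)-\cost(C)=\abs C\left(\rho-1-\ln\rho+\frac{(\mu(C)-\mu)^2}{\sigma^2}+2\ln\frac{\abs C}{\ell}\right).
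\end{equation}
Thus $\cost(C)=\sum_{x\in C}q_C(x)$. Since $\abs C\ln(\abs C/\ell)\ge\abs C-\ell$, we also obtain
\begin{equation}\label{eq:tangent}
\cost(C)\le\sum_{x\in C}q(x\mid\ell,\mu,\sigma^2)-2(\abs C-\ell)\ ,
\end{equation}
and this inequality is strict if $\mu\ne\mu(C)$.

\begin{lemma}\label{lem:exchange}
Let $C\ne C'$ be clusters of an optimal solution, $x\in C$, and $y\in C'$.
\begin{enumerate}
\item[(a)] If $\abs C\ge3$, then $q_C(x)\le q_{C'}(x)$.
\item[(b)] $q_C(x)-q_{C'}(x)<q_C(y)-q_{C'}(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), move $x$ to $C'$. For (b), swap $x$ and $y$. In both cases, bound the costs of the two new clusters by \eqref{eq:tangent}, using the parameters of the old clusters. The terms involving the sizes cancel, and the new partition is not cheaper than the old one. A swap changes the means, so (b) is strict.
\end{proof}

\begin{corollary}[Optimal Clusters Do Not Cross]\label{cor:noncrossing}
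If $C\ne C'$ are clusters of an optimal solution, then there are no points $x<y<x'<y'$ with $x,x'\in C$ and $y,y'\in C'$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:exchange}(b), the values of $q_C-q_{C'}$ at these points would go strictly up, down, and up again. This is impossible for a polynomial of degree at most two.
\end{proof}

Optimal clusters need not be intervals. A wide cluster may own points in many of the gaps between narrow clusters. This is the source of the hardness that we prove.

\subsection{Complexity Assumptions}

The Exponential Time Hypothesis (ETH) implies that $3$-colorability of graphs with $k$ vertices cannot be decided in time $2^{o(k)}$ \cite{IPZ01}. The weaker assumption $\mathrm{FPT}\ne\mathrm W[1]$ says that there is no computable function $f$ such that $m$-cliques in graphs with $\nu$ vertices can be detected in time $f(m)\,\nu^{O(1)}$ \cite{DF95}.

\section{Main Results (Theorems \ref{thm:upper} and \ref{thm:lower})}

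\begin{theorem}\label{thm:upper}
There is a deterministic algorithm that solves the univariate CMLE problem exactly, for every $K$, with $n^{O(\log n)}\cdot b^{O(1)}$ bit operations.
\end{theorem}

\begin{theorem}\label{thm:lower}
Given a graph with $\nu$ vertices and an integer $m\ge2$, one can compute in time $(2^m\nu)^{O(1)}$ a univariate CMLE instance $(X,K)$ and a rational number $\vartheta$ such that
\[
\exp(OPT(X,K))\le\vartheta\quad\Longleftrightarrow\quad\text{the graph contains an $m$-clique.}
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $L$ denote the length of the input.
\begin{enumerate}
\item Unless $\mathrm{FPT}=\mathrm W[1]$, univariate CMLE cannot be solved in polynomial time.
\item Under ETH, it cannot be solved in time $L^{o(\log L)}$.
\item Under ETH, its decision version lies in $\mathrm{NP}\setminus\mathrm P$ and is not NP-hard.
\end{enumerate}
\end{corollary}
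\begin{proof}
The first claim is immediate from Theorem~\ref{thm:lower}.

For the second claim, split the $k$ vertices of a $3$-coloring instance into $m=O(\sqrt k)$ blocks of size $O(\sqrt k)$. Form a graph whose vertices are the proper colorings of single blocks, and join compatible colorings of different blocks. Its $m$-cliques are the proper colorings of the instance. Theorem~\ref{thm:lower} yields $L=2^{O(\sqrt k)}$, and so $L^{o(\log L)}=2^{o(k)}$.

Membership in NP follows from the formula in Lemma~\ref{lem:gap}. By Theorem~\ref{thm:upper}, NP-hardness would give a quasi-polynomial algorithm for $3$-coloring.
\end{proof}

The closest earlier work is by Nielsen and Nock \cite{NN14}, who apply the dynamic programming approach for univariate $K$-means \cite{Fis58,WS11} to the complete-data likelihood. Their method optimizes over partitions into intervals, which does not suffice for unequal variances. The best exact method we know of for Problem~\ref{prob:cmle} enumerates $n^{O(K)}$ partitions, in the manner of \cite{IKI94}. Tosh and Dasgupta \cite{TD18} prove NP-hardness for the marginal likelihood of spherical mixtures, with the dimension as part of the input. Our theorems concern one dimension only, whereas the approximation algorithms of \cite{BBB16} work in every dimension.

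\section{Proof of Theorem~\ref{thm:upper}}

The algorithm is a dynamic program over runs of consecutive points.
\begin{itemize}
\item In Section~\ref{sec:paths}, we reduce one step of this program to a shortest path problem with two unknown parameters. This uses the non-crossing structure, which is known for other clustering objectives under the name of nested partitions \cite{BH96}.
\item In Section~\ref{sec:enumerate}, we solve the path problem for all parameter values at once. Halving paths for this purpose goes back to Gusfield \cite{Gus80}, and its use for concave objectives to \cite{NKBM06}. Several parameters are studied in \cite{GR19,BFP22}. We claim no novelty for this step.
\end{itemize}

\subsection{Describe Solutions by Paths}\label{sec:paths}

Let $x_1<\dots<x_n$ be the points. For $0\le i<j\le n$ and $1\le k\le(j-i)/2$, subproblem $(i,j,k)$ is the instance $(\{x_{i+1},\dots,x_j\},k)$. We solve the subproblems in order of increasing $j-i$ and store an optimal solution for each.

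For subproblem $(i,j,k)$, we build an acyclic graph. Its vertices are the triples $(p,a,\ell)$ with $i\le p\le j$, $0\le a<k$, and $0\le\ell\le n$. The edge weights depend on $\lambda\in\IR^2$.
\begin{itemize}
\item A \emph{take edge} leads from $(p,a,\ell)$ to $(p+1,a,\ell+1)$. Its weight is $\lambda_1x_{p+1}+\lambda_2x_{p+1}^2$.
\item For every subproblem $(p,p',a')$ with $i<p<p'\le j$, a \emph{skip edge} leads from $(p,a,\ell)$ to $(p',a+a',\ell)$. Its weight is the cost of the stored solution, rounded to a dyadic number with error at most $\delta_0/(3n)$.
\end{itemize}
A path from $(i,0,0)$ to $(j,k-1,\ell)$ with $\ell\ge2$ describes a well-defined partition into $k$ clusters. The points of the take edges form one cluster, and the skip edges contribute their stored solutions.

\begin{lemma}\label{lem:path}
Let $C$ be the cluster of $x_{i+1}$ in an optimal solution of subproblem $(i,j,k)$, and let $\lambda=(-2\mu(C),1)/\sigma^2(C)$. Then every shortest path from $(i,0,0)$ to $(j,k-1,\abs C)$ describes an optimal solution.
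\end{lemma}
\begin{proof}
Let $OPT$ be the optimal cost. All paths under consideration have $\abs C$ take edges. Hence we may add a constant to the weights of these edges, so that they become $q_C(x_{p+1})$.

Since $C$ contains the leftmost point, Corollary~\ref{cor:noncrossing} shows that every other cluster lies between two consecutive points of $C$ or to the right of $C$. So there is a path that takes exactly the points of $C$ and has weight at most $OPT+\delta_0/3$. By \eqref{eq:tangent}, the partition described by a shortest path costs at most its weight plus $\delta_0/3$. This is less than $OPT+\delta_0$, and Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\subsection{Generate Candidate Paths}\label{sec:enumerate}

\begin{lemma}\label{lem:enumerate}
Consider a simple acyclic graph with $\nu$ vertices whose edge weights are affine functions of $\lambda\in\IR^2$ with rational coefficients. In time $\nu^{O(\log\nu)}$ times a polynomial in the bit length, one can compute a list of paths that contains a shortest $u$-$v$-path for every $\lambda$ and all $u,v$ such that $v$ is reachable from $u$.
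\end{lemma}
\begin{proof}
A \emph{table} stores at most one path for each pair $(u,v)$. It is \emph{$e$-correct for $\lambda$} if it stores a shortest one among the $u$-$v$-paths with at most $2^e$ edges, whenever such a path exists, and nothing otherwise. The table of edges and empty paths is $0$-correct for all $\lambda$.

Given a table, consider for each pair $(u,v)$ the at most $\nu$ concatenations of a stored $u$-$w$-path and a stored $w$-$v$-path. Comparing the weights of two concatenations for the same pair gives at most $\nu^4$ lines in the $\lambda$-plane. Here we ignore comparisons whose outcome does not depend on $\lambda$. The lines form $O(\nu^8)$ open cells, and one point in each cell can be computed in polynomial time. For each such point, we create a new table that stores the lightest concatenations.

Suppose that the old table is $e$-correct for $\lambda$, and take a cell whose closure contains $\lambda$. By continuity, its table is $(e+1)$-correct for $\lambda$. We apply this step to all tables for $\lceil\log_2\nu\rceil$ rounds and output all paths in the resulting $\nu^{O(\log\nu)}$ tables.
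\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are $O(n^3)$ subproblems. Each has a graph with $O(n^3)$ vertices and weights of polynomial bit length. Apply Lemma~\ref{lem:enumerate}, compare the described partitions by Lemma~\ref{lem:gap}, and store the cheapest one. It is optimal by Lemma~\ref{lem:path}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Our instances consist of a long chain of narrow clusters and one very wide cluster. The boundaries between the narrow clusters encode a lattice path. The wide cluster collects points along the chain, and its variance contributes the square of a sum over the whole path.
\begin{itemize}
\item In Sections~\ref{sec:form} and \ref{sec:stair}, we reduce the clique problem to a problem on lattice paths. The recursion with a reversed copy is inspired by the lower bounds on the number of breakpoints of parametric shortest paths \cite{Car83,MS01,GR19}. These bounds count paths and do not imply computational hardness. For that, we place all relevant paths exactly on one parabola.
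\item In Section~\ref{sec:ideal}, we encode lattice paths as the minimizers of an idealized clustering cost.
\item In Sections~\ref{sec:points} and \ref{sec:structure}, we construct a point set whose CMLE cost is close to the idealized cost, and we show that its optimal solutions have the intended form.
\item In Section~\ref{sec:tune}, we move some points slightly to cancel the remaining error.
\end{itemize}

\subsection{Recognize Subset Sums by a Quadratic Form}\label{sec:form}

We label the positions of a vector $p\in\IZ^{2^m}$ by the subsets of $[m]$, in Gray code order. For $m=0$, the only position has label $\emptyset$. For $m\ge1$, write $p$ as a vector $p'\in\IZ^{2^{m-1}}$ followed by the reversal of a vector $p''\in\IZ^{2^{m-1}}$, and set $p_I=p'_I$ and $p_{I\cup\{m\}}=p''_I$ for $I\subseteq[m-1]$.

We call $p$ \emph{additive} if there are integers $j_1,\dots,j_m$ such that $p_I=p_\emptyset+\sum_{a\in I}j_a$ for all $I$. For $m\geq1$, this holds if and only if $p'$ is additive and $p''-p'$ is a constant vector.

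\begin{lemma}\label{lem:form}
Given $m\ge0$ and $M_0\ge2$, one can compute, in time polynomial in $2^m\log M_0$, forms
\[
A(p)=\sum_{t=1}^{2^m}\gamma_tp_t\ ,\qquad B(p)=\sum_{t=1}^{2^m}\alpha_tp_t^2+\sum_{t=1}^{2^m-1}\beta_t(p_{t+1}-p_t)^2
\]
with integer coefficients, $\sum_t\gamma_t=0$, and $\beta_t\ge0$, such that the following holds on $\{0,\dots,M_0\}^{2^m}$.
\begin{enumerate}
\item[(i)] $B(p)-A(p)^2$ is zero if $p$ is additive, and at least $1$ otherwise.
\item[(ii)] Two additive vectors with the same value of $A$ differ by a constant vector.
\end{enumerate}
\end{lemma}
\begin{proof}
For $m=0$, take $A=B=0$. Now let $A,B$ be the forms for $m-1$, and set
\[
\Delta=B-A^2,\qquad V(p')=\sum_t\gamma_t(p'_t)^2,\qquad c=6M_0^2\norm\gamma_1+M_0+1 .
\]
Let $j$ be the last entry of $p''$ minus the last entry of $p'$. These two entries are adjacent in $p$. The new forms are
\begin{align*}
\hat A(p)&=c\,\bigl(A(p')+A(p'')\bigr)+j\ ,\\
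\hat B(p)&=2c^2\bigl(B(p')+B(p'')\bigr)+j^2+2c\,\bigl(V(p'')-V(p')\bigr)\ .
\end{align*}
They have the required shape. Expanding the square gives
\begin{equation}\label{eq:recursion}
\begin{split}
\hat B(p)-\hat A(p)^2={}&2c^2\bigl(\Delta(p')+\Delta(p'')\bigr)+c^2\bigl(A(p')-A(p'')\bigr)^2\\
&+2c\,\Bigl[V(p'')-V(p')-j\bigl(A(p')+A(p'')\bigr)\Bigr].
\end{split}
\end{equation}

Suppose that $p$ is additive. Then $p'$ and $p''$ are additive, and $p''_t=p'_t+j$ for all $t$. Since $\sum_t\gamma_t=0$, we get $A(p'')=A(p')$ and $V(p'')-V(p')=2jA(p')$. So all terms in \eqref{eq:recursion} vanish.

Suppose that $p$ is not additive. By (ii) for $m-1$, one of $p',p''$ is not additive or $A(p')\ne A(p'')$. Hence the first line on the right of \eqref{eq:recursion} is at least $c^2$. The bracket has absolute value at most $3M_0^2\norm\gamma_1$. So the total is at least $c(M_0+1)\ge1$. This proves (i).

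For additive $p$, we have $\hat A(p)=2cA(p')+j$ with $\abs j\le M_0<c$. Thus $\hat A(p)$ determines both $A(p')$ and $j$, which proves (ii).

Finally, the new coefficients satisfy $\norm{\hat\gamma}_1\le2c\norm\gamma_1+2$. Hence the number $c$ used at level $m$ has $O(2^m\log M_0)$ bits, and so do all coefficients.
\end{proof}

\subsection{From Cliques to Staircases}\label{sec:stair}

\begin{problem}[Staircase]\label{prob:stair}
Let $T>M\ge1$. A \emph{staircase} is an integer vector $r=(r_1,\dots,r_T)$ with $r_1=0$, $r_T=M$, and $r_{t+1}-r_t\in\{0,1\}$ for all $t<T$. Given tables $u_t,a_t:\{0,\dots,M\}\to\IZ$, find a staircase that minimizes
\[
\Psi(r)=\sum_{t=1}^Tu_t(r_t)-\Bigl(\sum_{t=1}^Ta_t(r_t)\Bigr)^2 .
\]
\end{problem}

\begin{theorem}\label{thm:stair}
Given a graph on $[\nu]$ and $m\ge2$, one can compute in time $(2^m\nu)^{O(1)}$ a staircase instance such that $\min\Psi=0$ if the graph contains an $m$-clique, and $\min\Psi\ge1$ otherwise.
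\end{theorem}
\begin{proof}
Give vertex $v$ the code $\chi(v)=v+(2\nu+1)v^2$. The number $\chi(v)+\chi(w)$ determines $v+w$ and $v^2+w^2$, and hence the multiset $\{v,w\}$. Apply Lemma~\ref{lem:form} with $M_0=m\chi(\nu)$. To $B(p)-A(p)^2$, add a penalty of $1$ for each of the following conditions that fails:
\begin{itemize}
\item $p_\emptyset=0$;
\item for $a\in[m]$, the entry $p_{\{a\}}$ is the code of a vertex;
\item for $a\ne a'$, the entry $p_{\{a,a'\}}$ equals $\chi(v)+\chi(w)$ for some edge $\{v,w\}$.
\end{itemize}
The resulting function on $\{0,\dots,M_0\}^{2^m}$ takes non-negative integer values. It has a zero if and only if there is an $m$-clique. Note that each penalty depends on a single entry of $p$.

It remains to remove the terms $\beta_t(p_{t+1}-p_t)^2$. Put $p_0=p_{2^m+1}=0$ and $\beta_0=\beta_{2^m}=0$. Let $M=(2^m+1)M_0$ and $T=2M+1$. A staircase represents the vector with entries
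\[
p_t=r_{2M_0t+1}-tM_0\ .
\]
Every $p\in\{0,\dots,M_0\}^{2^m}$ is represented by some staircase. Of the $2M_0$ steps between the positions of $p_t$ and $p_{t+1}$, exactly $M_0+p_{t+1}-p_t$ go up. We charge $\beta_t(2(i-M_0)-1)$ if the $i$-th of these steps goes up. The charges are non-decreasing in $i$, so it is cheapest to go up first. The least total charge is therefore
\[
\beta_t\bigl((p_{t+1}-p_t)^2-M_0^2\bigr).
\]
The charge of a step is a constant times the difference of two consecutive heights, so it can be included in the tables $u$. These tables also receive the constants $\beta_tM_0^2$, the terms $\alpha_tp_t^2$, and the penalties. The tables $a$ receive the terms $\gamma_tp_t$. Finally, we exclude values $p_t\notin\{0,\dots,M_0\}$ by a penalty larger than the sum of all other terms in absolute value. All numbers have $(2^m\nu)^{O(1)}$ bits.
\end{proof}

\subsection{Encode Staircases by an Idealized Cost}\label{sec:ideal}

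Fix a staircase instance, and let $J=6T$ and $N=2M+1$. There will be \emph{cores} $0,\dots,J$ from left to right and one \emph{background cluster}. For $j\in[J]$, \emph{zone} $j$ lies between cores $j-1$ and $j$. It contains the \emph{free points} $(j,i)$, $-N<i\le N$, from left to right. We call zone $j$ a \emph{reading zone} if $j\equiv2\pmod3$, and \emph{plain} otherwise.

\begin{definition}
A \emph{configuration} consists of integers $-N\le s_j\le s'_j\le N$ for $j\in[J]$. It assigns the point $(j,i)$ to core $j-1$ if $i\le s_j$, to the background if $s_j<i\le s_j'$, and to core $j$ if $i>s'_j$. We denote by $v_j$ the number of free points assigned to core $j$.
\end{definition}

Thus $v_0=N+s_1$, $v_J=N-s'_J$, and $v_j=2N+s_{j+1}-s'_j$ otherwise. Put $s'_0=0$ and $s_{J+1}=2M$. Let $\odd(s)$ be $1$ for odd $s$ and $0$ for even $s$. The \emph{idealized cost} $H$ is the sum of the following terms.
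\begin{enumerate}
\item[(H1)] For every plain zone $j$, the term $s'_j-s_j$.
\item[(H2)] For $j\in\{0,J\}$ and for every $j\equiv3\pmod 6$, the term
\[\tfrac12(s'_j+s_{j+1})^2+\tfrac34\bigl(\odd(s'_j)+\odd(s_{j+1})\bigr).\]
\item[(H3)] For every $j\equiv0\pmod6$ with $0<j<J$, the term
\[\tfrac12(s'_j+s_{j+1}-1)^2-\tfrac12+\tfrac34\bigl(\odd(s'_j)+\odd(s_{j+1})\bigr).\]
\item[(H4)] For every reading zone $j$, the term
\[\tfrac12(s'_{j-1}+s_j)^2+\tfrac12(s'_j+s_{j+1}-1)^2+\tfrac14(s'_j-s_j-1)+\tfrac34\bigl(\odd(s'_{j-1})+\odd(s_{j+1})\bigr).\]
\end{enumerate}

The \emph{configuration of a staircase} $r$ is given by
\[
s_j=(-1)^{j+1}\,2r_{\lceil j/6\rceil}\ ,\qquad s'_j=\begin{cases}s_j+1&\text{in reading zones,}\\ s_j&\text{in plain zones.}\end{cases}
\]
It assigns to the background exactly the $2T$ points
\begin{equation}\label{eq:markers}
(6t-4,\,1-2r_t)\quad\text{and}\quad(6t-1,\,1+2r_t)\ ,\qquad t\in[T].
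\end{equation}

\begin{lemma}\label{lem:ideal}
Configurations of staircases have $H=0$. All other configurations have $H\ge1/4$.
\end{lemma}
\begin{proof}
All terms are multiples of $1/4$, and (H1) and (H2) are non-negative.

If the square in (H3) vanishes, then exactly one of $s'_j,s_{j+1}$ is odd, and the term equals $1/4$. Hence (H3) is non-negative. It vanishes if and only if both numbers are even and their sum is $0$ or $2$.

If $s'_j=s_j$ in (H4), then the two squares and the two parity terms cannot all vanish, since $s_j$ would be both even and odd. So (H4) is at least $1/2-1/4$ in this case. If $s'_j>s_j$, then all its summands are non-negative. Hence (H4) vanishes if and only if $s_j$ is even, $s'_j=s_j+1$, and $s'_{j-1}=s_{j+1}=-s_j$.

Therefore $H\geq0$, and $H=0$ forces $(s_{6t-5},\dots,s_{6t})=2r_t\cdot(1,-1,1,-1,1,-1)$ for integers $r_t$, with the $s'_j$ as above. For such a configuration, the terms (H3) vanish if and only if $r_{t+1}-r_t\in\{0,1\}$ for all $t$. The two outer terms (H2) vanish if and only if $r_1=0$ and $r_T=M$. All other terms vanish.
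\end{proof}

Next, we rewrite $H$ in the form in which the Gaussian likelihood will produce it.

\begin{lemma}\label{lem:charges}
One can compute \emph{charges} $y^-_{j,i},y^+_{j,i}\in\frac14\IZ$ of absolute value $O(M)$ such that, for all configurations,
\[
H=\sum_{j=1}^J\Bigl(\sum_{i\le s_j}y^-_{j,i}+\sum_{i>s'_j}y^+_{j,i}\Bigr)-\frac12\sum_{j=0}^Jv_j^2+\mathrm{const}.
\]
The sum $g_j=y^-_{j,i}+y^+_{j,i}$ does not depend on $i$. The difference $y^-_{j,i+1}-y^-_{j,i}$ is at least $1/2$, and it equals $2$ in reading zones.
\end{lemma}
\begin{proof}
For each $j\in\{0,\dots,J\}$, exactly one square in $H$ contains $s'_j+s_{j+1}$. For $0<j<J$, adding $v_j^2/2$ to it gives $(s'_j)^2+s_{j+1}^2$ plus an affine function. For $j=0$ and $j=J$, it gives $s_1^2$ and $(s'_J)^2$, respectively, plus an affine function. Each variable of a plain zone occurs in exactly one parity term, and the variables of reading zones occur in none. Hence,
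\[
H+\frac12\sum_jv_j^2=\sum_{j=1}^J\bigl(U_j(s_j)+U_j(s'_j)+f_js_j+f'_js'_j\bigr)+\mathrm{const}
\]
with coefficients $f_j,f'_j\in\frac14\IZ$ of absolute value $O(M)$. Here $U_j(s)=s^2$ in reading zones and $U_j(s)=s^2+\frac34\odd(s)$ in plain zones. Set
\[
y^-_{j,i}=U_j(i)-U_j(i-1)+f_j\ ,\qquad y^+_{j,i}=U_j(i-1)-U_j(i)-f'_j\ .
\]
The sums telescope, and $g_j=f_j-f'_j$. The second differences of $U_j$ are $2$ in reading zones and $2\pm\frac32$ in plain zones.
\end{proof}

\subsection{Construct the Point Set}\label{sec:points}

Let $P\ge T$ be the least integer such that all entries of the tables $u_t,a_t$ have absolute value at most $2^P$. For a sufficiently large absolute integer constant $c$, set
\[
\zeta=2P^c,\qquad Z=12\zeta^2,\qquad W=Z^2,\qquad D=\zeta W,\qquad h=\frac D{2Z}=6\zeta^3,\qquad \tau=2^{-P}.
\]
Let $G$ be an integer with $\abs{G-e^{Z/2}}\le1$.

We write $O^*(f)$ for a quantity of absolute value at most $P^{c_0}f$, where $c_0$ is an absolute constant that does not depend on $c$. We write $o(1)$ for a quantity that tends to zero as $c\to\infty$, uniformly over all instances. In particular, $O^*(\zeta^{-1/2})=o(1)$.

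Let $\bar x_0=0$ and $\bar x_j=\bar x_{j-1}+2D+hg_j$. We use three kinds of points.
\begin{itemize}
\item \emph{Core} $j$ consists of the $W$ points $\bar x_j+i-\frac{W+1}2$, $i\in[W]$.
\item The \emph{free point} $(j,i)$ lies at $\bar x_{j-1}+D+hy^-_{j,i}=\bar x_j-D-hy^+_{j,i}$. There are $F=2NJ=O(P^2)$ free points.
\item The $\zeta$ \emph{anchors} lie at $G\cdot(i-\frac{\zeta+1}2)$, $i\in[\zeta]$. They sum to zero, and their squares sum to $Q_0=G^2\zeta(\zeta^2-1)/12\ge e^Z$.
\end{itemize}
Then we perturb the free points in two ways. The second perturbation depends on a vector $\xi\in\IR^{T\times M}$ with $\norm\xi_\infty\le\zeta^{-1/2}$, which we choose in Section~\ref{sec:tune}.
\begin{itemize}
\item For $t\in[T]$ and $0\le i\le M$, we add $\tau a_t(i)$ to the position of the point $(6t-1,1+2i)$.
\item For $t\in[T]$ and $i\in[M]$, we add $h\xi_{t,i}$ to the position of the point $(6t-5,2i)$.
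\end{itemize}
Adding $h\delta$ to a position amounts to adding $\delta$ to the charge $y^-$ and $-\delta$ to the charge $y^+$. So no charge changes by more than $\zeta^{-1/2}$.

We call the resulting set $X_\xi$ and let $K=J+2$. Any two points of $X_\xi$ have distance at least $1$, and the gaps between consecutive cores have length at least $D$. Since $\zeta$ is even, anchors have absolute value at least $G/2$. All other points have absolute value $O^*(D)$.

A configuration defines a partition of $X_\xi$ into $K$ clusters. Each core forms a cluster with the free points assigned to it, and the anchors form the background cluster with the remaining free points. We now compute the costs of these clusters.

\begin{lemma}[Cost of a Narrow Cluster]\label{lem:core}
Let $C$ consist of a core with center $\bar x$ and of $v\le4N$ points $\bar x\pm(D+hy_i)$, with arbitrary fixed signs and $y_i=O(P)$. Then
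\[
\cost(C)=(Z-3)v+\sum_iy_i-\frac{v^2}2+R(y)\ ,
\]
where $R$ and its first partial derivatives are $O^*(1/Z)$.
\end{lemma}
\begin{proof}
Let $\ell=W+v$ and $e_i=1+y_i/(2Z)$. Then
\[
\ell\,\sigma^2(C)=\frac{W(W^2-1)}{12}+D^2\sum_ie_i^2-\frac{D^2}\ell\Bigl(\sum_i\pm e_i\Bigr)^2 .
\]
Since $12D^2=W^3/Z$, we obtain $12\sigma^2(C)/\ell^2=(1+v/Z^2)^{-3}(1+\omega)$ with
\[
\omega=\frac1Z\sum_ie_i^2-\frac{(\sum_i\pm e_i)^2}{Z\ell}-\frac1{Z^4}=\frac vZ+\frac{\sum_iy_i}{Z^2}+O^*(Z^{-3})\ .
\]
Taylor expansion of the logarithm yields
\[
\ln\frac{12\sigma^2(C)}{\ell^2}=\frac vZ+\frac{\sum_iy_i-v^2/2-3v}{Z^2}+O^*(Z^{-3})\ .
\]
Multiplying by $\ell=Z^2+v$ proves the bound on $R$. Moreover, $\partial\omega/\partial y_i=Z^{-2}+O^*(Z^{-3})$. Hence $\partial\cost(C)/\partial y_i=\ell\,(\partial\omega/\partial y_i)/(1+\omega)=1+O^*(1/Z)$.
\end{proof}

\begin{lemma}[Cost of the Background]\label{lem:background}
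Let $C$ consist of the anchors and of $v$ free points with sum $S$ and sum of squares $Q$. Then
\[
\cost(C)=\varphi(v)+\frac{(\zeta+v)Q-S^2}{Q_0}\pm\frac{\zeta^{O(1)}}{Q_0^2}\ ,
\]
where $\varphi(v)=\zeta Z+(Z-3)v+O^*(1/\zeta)$ depends only on $v$.
\end{lemma}
\begin{proof}
With $\ell=\zeta+v$, we have $\ell\sigma^2(C)=Q_0+Q-S^2/\ell$. Therefore,
\[
\cost(C)=\ell\ln\frac{12Q_0}{\ell^3}+\ell\ln\Bigl(1+\frac{Q-S^2/\ell}{Q_0}\Bigr).
\]
Let $\varphi(v)$ be the first summand. It equals $\ell\,\bigl(\ln G^2+\ln(1-\zeta^{-2})-3\ln(1+v/\zeta)\bigr)$, which gives the stated estimate. In the second summand, use $0\le Q-S^2/\ell\le\zeta^{O(1)}$ and $\abs{\ln(1+x)-x}\le x^2$ for $x\geq0$.
\end{proof}

Every free point contributes $Z-3$, no matter where it is assigned. Hence, Lemmas~\ref{lem:charges}, \ref{lem:core}, and \ref{lem:background} show that every configuration has
\begin{equation}\label{eq:coarse}
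\cost=\Gamma+H+O^*(\zeta^{-1/2})\ ,
\end{equation}
where $\Gamma=\zeta Z+O^*(Z)$ does not depend on the configuration.

\subsection{Optimal Solutions are Staircases}\label{sec:structure}

\begin{lemma}\label{lem:structure}
If $\norm\xi_\infty\le\zeta^{-1/2}$, then every optimal solution of $(X_\xi,K)$ is given by the configuration of a staircase.
\end{lemma}
\begin{proof}
Fix an optimal solution. A cluster with $\ell$ points has variance $\ell^{-2}\sum_{x<y}(x-y)^2\ge(\ell^2-1)/12$, because all distances are at least $1$. Hence it satisfies $12\sigma^2/\ell^2\ge3/4$ and has cost at least $\ell\ln(1-\ell^{-2})>-1$. By \eqref{eq:coarse}, the optimal cost is at most $\zeta Z+O^*(Z)$. So every cluster has cost at most $2\zeta Z$.

\emph{Step 1: Every core has its own cluster.}
Let $C_j$ be a cluster that contains at least $W/K$ points of core $j$, and let $\ell,\mu,\sigma^2$ be its size, mean, and variance. Then
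\[
\ln\frac{12\sigma^2}{\ell^2}\le\frac{2\zeta ZK}W=o(1)\ ,\qquad\text{so}\qquad\sigma^2\le\frac{\ell^2}{11}\ .
\]
An anchor has distance at least $G/3$ from every other point, whereas $\ell\le\zeta^{O(1)}$. Thus $C_j$ contains no anchor.

By Chebyshev's inequality, at least $10\ell/11$ points of $C_j$ lie in $[\mu-\ell,\mu+\ell]$. This interval meets at most $1+2\ell/D$ cores. Hence $10\ell/11\le W+2\ell/\zeta+F$, which implies $\ell\le1.2\,W$. It follows that
\[
\frac W{4K}\le\sigma\le\frac W2\ .
\]
Since $\ell\sigma^2\le W^3$ and at least $W/K$ points of $C_j$ lie in core $j$, the distance from $\mu$ to this core is at most $\sqrt K\,W=o(1)\cdot D$. Therefore $C_0,\dots,C_J$ are distinct. The one remaining cluster $C_*$ contains all anchors. In particular, all clusters have at least three points.

\emph{Step 2: Core $j$ is contained in $C_j$.}
Let $x$ be a point of core $j$. By Step~1, we have $q_{C_j}(x)=O(K^3)$ and $q_{C_i}(x)\ge(D/2)^2/(W/2)^2-2=\zeta^2-2$ for $i\ne j$. Since $\sigma^2(C_*)\ge Q_0/\abs{X_\xi}$, we also have $q_{C_*}(x)\ge Z/2$. Lemma~\ref{lem:exchange}(a) implies $x\in C_j$.

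\emph{Step 3: The solution is a configuration.}
Each $C_i$ now consists of its core and at most $F$ points at distance $O^*(D)$ from it. Hence $\abs{C_i}=(1+o(1))W$, $\mu(C_i)=\bar x_i+O^*(\zeta)$, and $\sigma^2(C_i)=(1+o(1))W^2/12$. For a point $x$ of zone $j$, this gives
\[
q_{C_i}(x)=(1+o(1))\,Z\,\frac{(x-\bar x_i)^2}{D^2}\ .
\]
This value is $(1+o(1))Z$ for $i\in\{j-1,j\}$, and at least $(9-o(1))Z$ otherwise. By Lemma~\ref{lem:exchange}(a), $x$ belongs to $C_{j-1}$, $C_*$, or $C_j$.

On the interval spanned by zone $j$, the derivatives of $q_{C_{j-1}}$, $q_{C_*}$, and $q_{C_j}$ are $(2+o(1))Z/D$, $o(1)\cdot Z/D$, and $(-2+o(1))Z/D$, respectively. So $q_{C_{j-1}}-q_{C_*}$, $q_{C_*}-q_{C_j}$, and $q_{C_{j-1}}-q_{C_j}$ are increasing there. By Lemma~\ref{lem:exchange}(b), the points of $C_{j-1}$ in this zone come first, those of $C_*$ next, and those of $C_j$ last.

Thus the solution is a configuration. By \eqref{eq:coarse} and Lemma~\ref{lem:ideal}, it is the configuration of a staircase.
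\end{proof}

\subsection{Cancel the Error Terms}\label{sec:tune}

Let $\cost_\xi(r)$ be the cost of the partition of $X_\xi$ given by the staircase $r$, and let $\kappa=\tau^2/Q_0$. Note that $e^{-2Z}\le\kappa\le4^{-P}e^{-Z}$. The square in $\Psi$ appears in $\cost_\xi(r)$ with the factor $\kappa$, which is much smaller than the error in \eqref{eq:coarse}. We can remove this error because it splits into functions of the single heights $r_t$.

\begin{lemma}\label{lem:split}
There are functions $E_t(i;\xi)$, for $t\in[T]$ and $0\le i\le M$, and a function $\Gamma'(\xi)$ such that for all staircases $r$ and all $\xi$ with $\norm\xi_\infty\le\zeta^{-1/2}$,
\[
\cost_\xi(r)=\Gamma'(\xi)+\sum_{t=1}^T\Bigl(2\sum_{i=1}^{r_t}\xi_{t,i}+E_t(r_t;\xi)\Bigr)-\kappa\Bigl(\sum_{t=1}^Ta_t(r_t)\Bigr)^2\pm\frac\kappa{20}\ .
\]
The functions $E_t(i;\cdot)$ and their first partial derivatives are $O^*(1/\zeta)$. The functions can be evaluated in time polynomial in $P$, the bit length of $\xi$, and the number of digits required.
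\end{lemma}
\begin{proof}
We go through the terms of Lemmas~\ref{lem:core} and \ref{lem:background}.

\emph{Charges.} By Lemmas~\ref{lem:ideal} and \ref{lem:charges}, the unperturbed charges and the terms $-v_j^2/2$ add up to the same value for all staircases. So do the terms $(Z-3)v_j$ and $\varphi(2T)$. The point $(6t-5,2i)$ is assigned to the left if $i\le r_t$, and to the right otherwise. Hence its perturbation contributes $+\xi_{t,i}$ or $-\xi_{t,i}$. Up to a term that does not depend on $r$, these contributions sum to $2\sum_t\sum_{i\le r_t}\xi_{t,i}$. The perturbations in zone $6t-1$ contribute a function of $r_t$ of size $O^*(1/h)$, which we add to $E_t$.

\emph{Remainders.} Consider the remainder $R$ of core $j$. Unless $j=6t$ with $0<t<T$, the cluster of this core is determined by a single height $r_t$. In this case, we add $R$ to $E_t$. Otherwise, the remainder is a function $R(r_t,r_{t+1})$ on the pairs
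\[
(0,0),\ (0,1),\ (1,1),\ (1,2),\ \dots,\ (M,M)\ .
\]
Consecutive pairs in this list differ in one coordinate. Telescoping along the list gives
\[
R(r_t,r_{t+1})=R(0,0)+\sum_{i=1}^{r_t}\bigl(R(i,i)-R(i-1,i)\bigr)+\sum_{i=1}^{r_{t+1}}\bigl(R(i-1,i)-R(i-1,i-1)\bigr).
\]
We add the three parts to $\Gamma'$, $E_t$, and $E_{t+1}$, respectively. Lemma~\ref{lem:core} bounds them and their derivatives. These local formulas make sense for all heights in $\{0,\dots,M\}$, even those that no staircase attains at position $t$.

\emph{Background.} The free points of the background are listed in \eqref{eq:markers}. Before the perturbation, all reading zones have spacing exactly $2h$. So the unperturbed positions of the two points with index $t$ have a sum that does not depend on $r_t$. Hence
\[
S=S_0+\tau\sum_ta_t(r_t)
\]
for a constant $S_0=O^*(D)$. The term $-S^2/Q_0$ consists of a constant, the term $-\kappa(\sum_ta_t(r_t))^2$, and the terms $-2S_0\tau a_t(r_t)/Q_0$. Like these last terms, $(\zeta+2T)Q/Q_0$ is a sum of functions of single heights. All these functions have size $\zeta^{O(1)}e^{-Z}$ and do not depend on $\xi$. We add them to the $E_t$. The remaining error is $\zeta^{O(1)}/Q_0^2\le\kappa\cdot4^P\zeta^{O(1)}e^{-Z}\le\kappa/20$.

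For rational $\xi$, each $E_t(i;\xi)$ is an explicit sum of polynomially many rational numbers and logarithms of rational numbers. This gives the bound on the evaluation time.
\end{proof}

\begin{lemma}\label{lem:tune}
In time $P^{O(1)}$, one can compute a dyadic vector $\xi$ with $\norm\xi_\infty\le\zeta^{-1/2}$ such that, for some number $\Gamma''$ and all staircases $r$,
\[
\abs*{\cost_\xi(r)-\Gamma''-\kappa\Psi(r)}\le\frac\kappa{10}\ .
\]
\end{lemma}
\begin{proof}
On the cube $\norm\xi_\infty\le\zeta^{-1/2}$, define a map $\Phi$ by
\[
\Phi(\xi)_{t,i}=\frac12\Bigl(\kappa\bigl(u_t(i)-u_t(i-1)\bigr)-E_t(i;\xi)+E_t(i-1;\xi)\Bigr).
\]
There are at most $P^2$ coordinates. By Lemma~\ref{lem:split}, both $\norm{\Phi(\xi)}_\infty$ and the Lipschitz constant of $\Phi$ in the maximum norm are $O^*(1/\zeta)$. So $\Phi$ maps the cube into the concentric cube of half the size, with Lipschitz constant at most $1/2$.

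Start at $0$ and apply $\Phi$ for $O(Z)$ rounds, rounding to $O(Z)$ binary digits. Since $\kappa\ge e^{-2Z}$, this yields a vector $\xi$ with $\norm{\xi-\Phi(\xi)}_\infty\le\kappa/(100P^2)$. Summing over $i\le r_t$ gives
\[
2\sum_{i=1}^{r_t}\xi_{t,i}+E_t(r_t;\xi)=\kappa u_t(r_t)-\kappa u_t(0)+E_t(0;\xi)\pm\frac\kappa{50P}\ .
\]
Now sum over $t$ and apply Lemma~\ref{lem:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Theorem~\ref{thm:stair} gives a staircase instance with $P=(2^m\nu)^{O(1)}$. Compute $\xi$ by Lemma~\ref{lem:tune}. The set $X_\xi$ has $(J+1)W+F+\zeta=P^{O(1)}$ points, which are dyadic numbers with $O(Z)$ bits. Multiply them by a power of two to obtain a set $X$ of even integers. This changes all costs by the same constant.

Let $r^\circ$ be any staircase, and let $\cC^\circ$ be the corresponding partition of $X$. By Lemmas~\ref{lem:structure} and \ref{lem:tune},
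\[
OPT(X,K)=\cost(\cC^\circ)+\kappa\bigl(\min\Psi-\Psi(r^\circ)\bigr)\pm\frac\kappa5\ .
\]
Compute a rational number $\vartheta$ whose logarithm is within $\kappa/10$ of $\cost(\cC^\circ)+\kappa(\frac12-\Psi(r^\circ))$. This takes time $P^{O(1)}$. If there is an $m$-clique, then $\min\Psi=0$ and $OPT(X,K)<\ln\vartheta$. Otherwise, $\min\Psi\ge1$ and $OPT(X,K)>\ln\vartheta$.
\end{proof}

\section{Special Cases and Consequences}

\subsection{Limited Precision}

The instances of Theorem~\ref{thm:lower} have long coordinates and solutions of nearly equal cost. Both features are necessary, as the problem becomes tractable when either kind of precision is limited.

\begin{corollary}
Consider the univariate CMLE problem with arbitrary $K$.
\begin{enumerate}
\item If $X\subseteq\{0,\dots,\Delta\}$, then an optimal solution can be computed in time polynomial in $n$ and $\Delta$.
\item For $0<\varepsilon\le1$, one can compute in time polynomial in $n$, $b$, and $1/\varepsilon$ a well-defined solution whose complete-data likelihood is at least $e^{-\varepsilon}$ times the maximum.
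\end{enumerate}
\end{corollary}
\begin{proof}
The vector $\lambda$ in Lemma~\ref{lem:path} is determined by the integers $\abs C$, $\sum_{x\in C}x$, and $\sum_{x\in C}x^2$. For the first claim, try all their values instead of applying Lemma~\ref{lem:enumerate}.

For the second claim, we may assume that $1/\varepsilon$ is an integer. Let $\delta=\varepsilon/n$ and $\eta=\delta/(4n)$. A cluster $C$ with diameter $d_C$ has $d_C^2/(2n)\le\sigma^2(C)\le d_C^2$. We try all choices of its two extreme points, and we use grids with step $\eta d_C/(2n)$ for the mean and $\eta d_C^2/(2n)$ for the variance. This gives $O(n^4/\eta^2)$ pairs $(\mu,\sigma^2)$, one of which satisfies
\[
\abs{\mu-\mu(C)}\le\eta\,\sigma(C)\qquad\text{and}\qquad\sigma^2(C)\le\sigma^2\le(1+\eta)\sigma^2(C)\ .
\]
By \eqref{eq:identity}, this pair has $\sum_{x\in C}q(x\mid\abs C,\mu,\sigma^2)\le\cost(C)+2n\eta$.

Run the dynamic program with $\lambda=(-2\mu,1)/\sigma^2$ for all these pairs, rounding the skip edges with error at most $\eta$. Assume inductively that stored solutions with $k'$ clusters are within $k'\delta$ of optimal. The proof of Lemma~\ref{lem:path} then bounds the error for $k$ clusters by $(k-1)\delta+2n\eta+2n\eta=k\delta$. So the final cost is at most $OPT(X,K)+\varepsilon$.
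\end{proof}

\subsection{Uniform Weights}

The UCMLE problem of \cite{BBB16} fixes all weights to $1/K$. The cost of a cluster then becomes $\abs C\ln\sigma^2(C)$.

\begin{corollary}
On the line, an optimal well-defined UCMLE solution can be computed in time $n^{O(\log n)}\cdot b^{O(1)}$.
\end{corollary}
\begin{proof}
The two cluster costs differ by a function of $\abs C$. Lemma~\ref{lem:exchange}(b) and Lemma~\ref{lem:path} apply \eqref{eq:tangent} only with $\ell=\abs C$, so their proofs carry over. So does the proof of Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Shortest Paths with Gaussian Edge Lengths}

Nikolova, Kelner, Brand, and Mitzenmacher \cite{NKBM06} consider graphs with independent Gaussian edge lengths. In time $\nu^{O(\log\nu)}$, they find the path that is most likely to meet a given deadline, provided that some path meets it in expectation. Theorem~\ref{thm:stair} gives a matching lower bound.

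\begin{corollary}
Under ETH, this problem cannot be solved in time $L^{o(\log L)}$, even in planar acyclic graphs. The same holds for minimizing the mean plus the standard deviation of the length of a path.
\end{corollary}
\begin{proof}
Staircases are the paths from $(1,0)$ to $(T,M)$ in the planar graph with edges from $(t,i)$ to $(t+1,i)$ and $(t+1,i+1)$. Add a source edge into $(1,0)$, and let $Y=2^{c'P}$ for a large constant $c'$. Give each edge into $(t,i)$ the mean $Y^2/T+u_t(i)-2Ya_t(i)$ and the variance $4Y^4/T+8Y^3a_t(i)$. Both are positive. With $A=\sum_ta_t(r_t)$, the mean plus the standard deviation of the path $r$ is
\[
Y^2+\sum_tu_t(r_t)-2YA+2Y^2\sqrt{1+2A/Y}=3Y^2+\Psi(r)+O\bigl(\abs A^3/Y\bigr).
\]
The last term has absolute value less than $1/4$. So the graph of Theorem~\ref{thm:stair} has an $m$-clique if and only if this sum is at most $3Y^2+\frac12$ for some path. Equivalently, some path meets the deadline $3Y^2+\frac12$ with probability at least $\Pr[\mathcal N(0,1)\le1]$. Every path meets this deadline in expectation. Conclude as in Corollary~\ref{cor:main}.
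\end{proof}

\end{document}
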